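# Counting Factors below the Spectral Threshold in Supervised Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Predictive order determination uses a response to decide how many factors to retain. We ask how much the response can contribute to this decision. With $n$ observations of $p\ge n$ predictors, factors of strength below $\sqrt{p/n}$ cannot be counted from the predictors, and the leading principal components have almost no predictive value. We show that one response removes this barrier. After averaging over a shrinking neighborhood of the parameters, the gains in fit along all principal components have the law of a periodogram. Its spectral density is rational, with one pole for each factor. This gives a necessary and sufficient condition for counting weak factors, attained by an explicit procedure that does not need to know the link. The largest countable number of weak factors is asymptotically $\kappa\log n$, where $\kappa$ is an explicit ratio of elliptic integrals.

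## 1 Introduction

The order of a supervised problem is the number of coordinates needed to predict the response. Yu, Wang, Liu and Zou (2026) estimate it by *predictive order determination* (POD), which adds learned coordinates until the out-of-sample risk stops falling. They contrast POD with eigenvalue tests, which ignore the response, and report that it is more powerful than such a test when factors are weak. Their theory for factor regression, however, assumes pervasive factors. This leaves a basic question: **can a response reveal factors that no analysis of the predictors can count, and if so, which ones and how many?**

### 1.1 Motivating example

Consider their factor regression with white idiosyncratic noise:
$$
X=Bf+u\in\mathbb R^p,\qquad Y=m(f)+\varepsilon,\qquad u\sim\mathcal N(0,I_p). \tag{1}
$$
Here $f\in\mathbb R^{d^*}$, $\mathbb E ff^\top=I$, and $B$ has full column rank. After rotating $f$, write $B=O\Lambda^{1/2}$, where the *orientation* $O$ has orthonormal columns and $\Lambda=\mathrm{diag}(\lambda_1\ge\dots\ge\lambda_{d^*})$. Put
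$$
\gamma=\sqrt{n/p},\qquad a_j=\gamma\lambda_j,\qquad \theta=\mathbb E(fY).
$$
Factor $j$ produces an outlying sample eigenvalue when $a_j>1$ (Baik, Ben Arous and Péché, 2005; Paul, 2007). We call it *weak* when $a_j\le1$.

In the *Gaussian linear model*, $f$ is Gaussian, $m(f)=\theta^\top f$, and $\varepsilon\sim\mathcal N(0,\sigma^2)$ is independent of $(f,u)$. The predictiveness curve of Yu et al. is then $\mathcal L_k=\mathrm{var}(Y)-\sum_{j\le k}\theta_j^2$. Their predictive order is $d^*$ whenever $\theta_{d^*}\neq0$.

### 1.2 Limitations of existing methods

Suppose that $d^*$ is fixed and all $a_j$ stay bounded below one. The law of the sample eigenvalues is then contiguous to its law under pure noise (Onatski, Moreira and Hallin, 2013, 2014), so no eigenvalue method is consistent.

Supervising the choice among leading components does not help either. Proposition 1 below shows that they lower the risk by $O_P(1/n)$, whereas POD resolves gaps of order $n^{-1/2}$.

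### 1.3 Our contributions

The information is spread over the whole predictiveness curve, including the components with the smallest eigenvalues.

- **The law of the curve.** Below the threshold, the gains in fit along the principal components behave as independent scaled $\chi_1^2$ variables. Their scales form the spectral density of white noise plus $d^*$ autoregressions with coefficients $a_j$. This holds in total variation after local averaging (Theorem 2).

- **The detection boundary.** In the Gaussian linear model with $d^*$ fixed and $a_1\le\bar a<1$, all factors can be counted consistently if and only if
$$
\sqrt n\,\min_j\Big\{\theta_j^2a_j\prod_{i\ne j}(a_i-a_j)^2\Big\}\to\infty. \tag{2}
$$
Theorem 3 gives the boundary for every partial count. Its lower bound covers all procedures, regardless of computing time.

- **The capacity of one response.** The largest number of factors with $a_j\le\bar a$ that can be counted is
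$$
\{1+o(1)\}\,\frac{K(\bar a)}{2\pi K(\sqrt{1-\bar a^2})}\,\log n,
$$
where $K$ is the complete elliptic integral of the first kind (Theorem 4).

### 1.4 Related literature

The closest results are the contiguity theorems of Onatski et al. and the work of Bloemendal, Knowles, Yau and Yin (2016). The latter observed that sample eigenvectors retain information about subcritical spikes. The *mean* alignment between sample and population eigenvectors is given by Ledoit and Péché (2011), and Green and Romanov (2024) derive the limiting risk of principal component regression. The mean profile in our Theorem 2 is the one these works would suggest. What is new is the joint law, and the resulting comparison of two models that both carry signal.

Kong and Valiant (2018) estimate moments $\beta^\top\Sigma^k\beta$ without estimating $\beta$, and our statistics are of that kind. Helland (1990) relates the associated Krylov space to the number of relevant components. Lindsay (1989) reads the order of a mixture from a Hankel matrix. Supervised factor methods such as Kelly and Pruitt (2015), and the analysis of Bing et al. (2021), concern prediction. In planted graph models, counting can be as hard as recovery for low-degree algorithms (Skeja et al., 2026). Here counting is possible even when the leading components recover nothing.

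Our proofs borrow three further ideas:

- the replacement of a spherical integral by a Gaussian one (Kosterlitz, Thouless and Jones, 1976; Guionnet and Maïda, 2005);
- balanced truncation and its error bound (Moore, 1981; Enns, 1984);
- Blaschke-product bounds on singular values (Fisher and Micchelli, 1980).

### 1.5 Structure

Section 2 gives the procedure, Section 3 the theory, and Section 4 some special cases. Section 5 concludes. All proofs are in the Supplementary Material.

**Notation.** The i.i.d. observations form $\mathbf X\in\mathbb R^{n\times p}$ and $y\in\mathbb R^n$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm. A scalar added to a matrix means that multiple of the identity. Limits are taken as $n\to\infty$, and model parameters may depend on $n$. Constants $c,C$ depend only on quantities declared fixed.

## 2 Methodology

### 2.1 A supervised scree plot

The procedure is invariant to the scale of $Y$, so we define population quantities with $\mathbb EY^2=1$. Let $A=\mathrm{diag}(a_j)$ and $b=A^{1/2}\theta$. Define
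$$
\mu_k=\sum_j\theta_j^2a_j^k,\qquad g(w)=1+w\,b^\top(I-wA)^{-1}b .
$$
Near zero, $g(w)=1+\sum_{k\ge1}\mu_kw^k$.

Restricting $A$ and $b$ to the weak factors, put
$$
H(\rho)=\sum_{l\ge0}\rho^{2l}A^lbb^\top A^l=\Big(\frac{b_ib_j}{1-\rho^2a_ia_j}\Big)_{i,j},
$$
with eigenvalues $h_1(\rho)\ge h_2(\rho)\ge\cdots$. When $a_1<1$, write $H=H(1)$ and $h_k=h_k(1)$. These are also the leading singular values of the infinite Hankel matrix $(\mu_{i+l-1})_{i,l\ge1}$. They play the role for weak factors that covariance eigenvalues play for strong ones.

### 2.2 The predictiveness periodogram

Let
$$
T=\frac{\mathbf X\mathbf X^\top-(n+p)}{\sqrt{np}}
$$
have eigenvalues $x_i$ and unit eigenvectors $v_i$. The number $\mathcal I_i=(v_i^\top y)^2$ is the fall in residual sum of squares when the $i$th principal component enters the regression.

Define polynomials $P_k$ by
$$
\phi_w(x)=\frac{1+\gamma w}{1+w^2-wx}=\sum_{k\ge0}P_k(x)w^k .
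$$
They are the orthogonal polynomials of the Marchenko–Pastur law. We estimate $g$ by
$$
\widehat g(w)=\frac{y^\top\phi_w(T)y}{\|y\|^2}=\frac{\sum_i\mathcal I_i\,\phi_w(x_i)}{\sum_i\mathcal I_i}.
$$

### 2.3 Selection of the order

**Algorithm 1.** The inputs are the data, a fixed $\rho_0\in[1/2,1)$, and a threshold $\delta_n$.

1. Draw $\rho$ uniformly from $[\rho_0,(1+\rho_0)/2]$, independently of the data.
2. Count the outliers: $\widehat d_{\rm out}=\#\{i:x_i>\rho+1/\rho\}$.
3. Compute $\widehat c_k=(2\pi)^{-1}\int_0^{2\pi}\widehat g(\rho e^{\mathrm i\omega})e^{-\mathrm ik\omega}\,d\omega$ for $1\le k<2n$.
4. Let $\widehat d_{\rm in}$ be the number of singular values of $(\widehat c_{i+l-1})_{i,l\le n}$ that exceed $\delta_n$.
5. Return $\widehat d=\widehat d_{\rm out}+\widehat d_{\rm in}$.

When all $|x_i|<\rho+1/\rho$, Step 3 is simply $\widehat c_k=\rho^k\sum_i\mathcal I_iP_k(x_i)/\sum_i\mathcal I_i$. The random radius keeps the circle away from the unknown poles $1/a_j$.

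## 3 Theoretical results

The first condition is assumed throughout. The second is used for the distribution theory and the lower bounds.

- **(A1)** Model (1) holds with $u$ independent of $(f,Y)$, $n\le p$, and $d^*\le d_{\max}$, where $1\le d_{\max}=O(\log n)$. For a fixed $M\ge3$, $\mathbb Ef_j^4\le M$ and $\mathbb EY^4\le M(\mathbb EY^2)^2$.
- **(A2)** The model is Gaussian linear, with $\mathrm{var}(Y)=1$, $a_1\le\bar a$ and $\sigma\ge\sigma_0$, for fixed $\bar a,\sigma_0\in(0,1)$.

There is no upper bound on $p/n$. Condition (A1) allows an unknown link and factors of any strength.

### 3.1 Overestimation and underestimation

**Theorem 1.** *Suppose $\sqrt n\,\delta_n/d_{\max}^3\to\infty$. The following hold uniformly under (A1).*

*(a) $\Pr(\widehat d>d^*)\to0$.*

*(b) If no $a_j$ lies in $(1,1/\rho_0]$, then with probability tending to one,*
$$
\widehat d\ \ge\ \#\{j:a_j>1\}+\#\{k:h_k(\rho_0)\ge4\delta_n\}.
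$$

*(c) If $d^*$ is bounded and $a_1\le1$, then $\rho^{-k}\widehat c_k=\mu_k+O_P(n^{-1/2})$ for each fixed $k$.*

Suppose the weak strengths are fixed and distinct, and the $\theta_j$ are fixed and nonzero. Then $(a_j,\theta_j^2)_j$ is a smooth function of $\mu_1,\dots,\mu_{2d^*}$, by Prony's method. Part (c) therefore gives root-$n$ estimates of the strengths. In the Gaussian linear model it gives root-$n$ estimates of the entire oracle curve $(\mathcal L_k)$.

### 3.2 The law of the data below the threshold

Under (A2), fix $\beta\in(1,\bar a^{-1/2})$ and let $\mathcal E=\{\|T\|\le\beta+1/\beta\}$. Define a law $\mathbb Q$ for $(\mathbf X,y)$ as follows. With respect to the standard Gaussian law, $\mathbf X$ has density proportional to
$$
1_{\mathcal E}\prod_j\det(1+a_j^2-a_jT)^{-1/2}.
$$
Given $\mathbf X$,
$$
y\sim\mathcal N\big(0,r(T)\big),\qquad r(x)=\sigma^2+\sum_j\theta_j^2\phi_{a_j}(x). \tag{3}
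$$

Under $\mathbb Q$, the $\mathcal I_i/r(x_i)$ are independent $\chi_1^2$ variables given $\mathbf X$. Moreover,
$$
r(2\cos\omega)=\sigma^2+\sum_j\frac{\theta_j^2(1+\gamma a_j)}{|1-a_je^{\mathrm i\omega}|^2}.
$$
This is Whittle's periodogram model for white noise plus $d^*$ first-order autoregressions. Sample eigenvalues take the place of frequencies.

Let $\mathcal U(\epsilon)$ consist of the Gaussian linear models $(\widetilde B,\widetilde\theta,\sigma)$ that have $d^*$ factors and satisfy $\|\gamma\widetilde B^\top\widetilde B-A\|\le\epsilon$ and $\|\widetilde\theta-\theta\|\le\epsilon$. Their orientation is unrestricted.

**Theorem 2.** *Assume (A2), $\epsilon_n\to0$ and $\sqrt n\,\epsilon_n/(d^*+1)\to\infty$. There is a prior on $\mathcal U(\epsilon_n)$ under which the marginal law of $(\mathbf X,y)$ is within $o(1)$ of $\mathbb Q$ in total variation.*

The same construction shows why the leading components are of no use.

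**Proposition 1.** *Assume (A2), with $d^*$ and $d_{\max}$ fixed. Let $\widehat V$ contain the leading $d_{\max}$ eigenvectors of $\mathbf X^\top\mathbf X$. For a new observation, the best rule based on $\widehat V^\top X$ improves on the best constant by $O_P(1/n)$ in squared risk.*

### 3.3 The detection boundary

Call a possibly randomized procedure $\widetilde d$ *valid* if $\Pr(\widetilde d>d^*)\to0$ uniformly over Gaussian linear models with $d^*\le d_{\max}$ and $a_1\le1$. Algorithm 1 is valid by Theorem 1(a). Write $\mathbb P_O$ for the law of the data at orientation $O$.

**Theorem 3.** *Assume (A2) and fix $1\le k\le d^*\le d_{\max}$.*

*(a) If $\sqrt n\,h_k\to\infty$, then Algorithm 1 with $n^{-1/2}\ll\delta_n\ll h_k$ is valid, and $\inf_O\mathbb P_O(\widehat d\ge k)\to1$.*

*(b) If $\sqrt n\,h_k=O(1)$, then every valid procedure satisfies $\inf_O\mathbb P_O(\widetilde d\ge k)\to0$.*

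*Furthermore, $h_{d^*}\asymp\min_j\theta_j^2a_j\prod_{i\ne j}(a_i-a_j)^2$.*

Part (b) holds even for procedures tailored to $(\Lambda,\theta,\sigma)$. Taking $k=d^*$, and passing to subsequences in (b), gives criterion (2).

### 3.4 How many factors can be counted

Let $K(s)=\int_0^{\pi/2}(1-s^2\sin^2\omega)^{-1/2}d\omega$ and
$$
\kappa(s)=\frac{K(s)}{2\pi K(\sqrt{1-s^2})}.
$$
Call a sequence of models *countable* if some valid procedure returns $d^*$ with probability tending to one, uniformly over $\mathcal U(n^{-1/3})$.

**Theorem 4.** *Let $d^*=d_n\ge1$.*

*(a) If $\limsup d_n/\log n<\kappa(\bar a)$, then some sequence satisfying (A2) is countable. Algorithm 1 counts it, with $\delta_n=(\log n)^4/\sqrt n$ and $\rho_0$ close enough to one.*

*(b) If $\liminf d_n/\log n>\kappa(\bar a)$, then no sequence satisfying (A2) is countable. For every valid procedure, the infimum of $\Pr(\widetilde d=d_n)$ over $\mathcal U(n^{-1/3})$ tends to zero.*

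## 4 Special cases

**One factor.** Criterion (2) becomes $\theta_1^2\lambda_1\gg\sqrt p/n$. This is the familiar rate for detecting a dense signal (compare Ingster, Tsybakov and Verzelen, 2010).

**Comparable strengths.** Let $\lambda_j=\lambda c_j$, with fixed distinct $c_j>0$ and fixed $\theta_j\ne0$. Under (A2), the factors can be counted exactly when
$$
\lambda\gg\sqrt{p/n}\;n^{-1/(4d^*-2)}.
$$
The response thus lowers the spectral threshold by a power of $n$. For $p=2n$, the aspect ratio in Table 1 of Yu et al., outliers require $\lambda_j>\sqrt2$. With a response, two factors can be counted once $\lambda\gg n^{-1/6}$.

**Near ties.** Two weak factors with $a_j$ and $|\theta_j|$ bounded away from zero can be counted exactly when $|a_1-a_2|\gg n^{-1/4}$.

**The constant.** We have $\kappa(2^{-1/2})=1/(2\pi)$, and $\kappa(s)\to\infty$ only as $s\to1$. The capacity therefore grows slowly with $n$ unless the strengths approach the threshold.

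## 5 Concluding remarks

Below the spectral threshold, the predictiveness curve along principal components has no elbow at the true order. The order appears instead as the degree of the rational function that describes its slope.

Our results are asymptotic and assume white Gaussian noise of known variance. The lower bounds concern the linear link, and a nonlinear link may carry more information. Correlated noise, the critical regime $\bar a\to1$, and finite-sample calibration of $\delta_n$ remain open.

---

# Supplementary Material

## A Proofs

Write $d=d^*$. We use three elementary facts.

First, if $|x|\le\beta+1/\beta$, then $1+w^2-wx=(1-w\xi)(1-w/\xi)$ for some $\xi$ with $\beta^{-1}\le|\xi|\le\beta$. Hence, for $\beta|w|<1$,
$$
|1+w^2-wx|\ge(1-\beta|w|)^2,\qquad |P_k(x)|\le2(k+1)\beta^k. \tag{A.1}
$$

Second, a Hankel matrix formed from the Fourier coefficients of a function has operator norm at most the supremum of its modulus. This follows from Parseval's identity and Cauchy–Schwarz.

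Third, for probability measures $P,P'$ and an event $S$, data processing gives
$$
P(S)\log\{1/P'(S)\}\le \mathrm{KL}(P\|P')+\log2. \tag{A.2}
$$

### A.1 Proof of Theorem 1

**Lemma A.1.** *Fix $\beta>1$ and $0<\rho_1<1/\beta$. Let $U$ be an $n\times(p-d)$ standard Gaussian matrix. Put $T_0=\{UU^\top-(n+p)\}/\sqrt{np}$ and $\mathcal E_0=\{\|T_0\|\le\beta+1/\beta\}$. Then $\Pr(\mathcal E_0)\to1$, and for deterministic unit vectors $e,e'$,*
$$
\mathbb E\Big[1_{\mathcal E_0}\sup_{|w|\le\rho_1}\big|e^\top\{\phi_w(T_0)-I\}e'\big|^2\Big]\le C/n .
$$

*Proof.* With probability at least $1-2e^{-s^2/2}$, the square roots of the eigenvalues of $UU^\top$ lie within $\sqrt n+s$ of $\sqrt{p-d}$ (Davidson and Szarek, 2001). Taking $s=c\sqrt n$ gives the first claim.

By polarization and rotation invariance, we may take $e=e'=e_1$. Householder reduction (Dumitriu and Edelman, 2002) conjugates $T_0$ to a tridiagonal matrix $J$ by an orthogonal matrix fixing $e_1$. For $i\le N=\lfloor n/2\rfloor$,
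$$
J_{ii}=\frac{\alpha_i^2+\omega_{i-1}^2-n-p}{\sqrt{np}},\qquad J_{i,i+1}=\frac{\alpha_i\omega_i}{\sqrt{np}},
$$
where $\omega_0=0$, and $\alpha_i\sim\chi_{p-d-i+1}$ and $\omega_i\sim\chi_{n-i}$ are independent.

These entries are within $Ci/\sqrt n$, in $L^2$, of the following ideal values: $-\gamma$ for $J_{11}$, zero for the other diagonal entries, and one off the diagonal.

Let $v=(1,w,\dots,w^{N-1},0,\dots,0)^\top$ and
$$
\Delta(w)=(1+w^2-wJ)v-(1+\gamma w)e_1 .
$$
At the ideal values, only entries $N$ and $N+1$ of $\Delta(w)$ are nonzero, and they are at most $\rho_1^N$ in modulus. So $\sup_{|w|\le\rho_1}\|\Delta(w)\|$ has $L^2$ norm at most
$$
C\rho_1^N+C\sum_i i\rho_1^i/\sqrt n\le C/\sqrt n .
$$
Finally, $1-e_1^\top\phi_w(J)e_1=e_1^\top(1+w^2-wJ)^{-1}\Delta(w)$. On $\mathcal E_0$ the inverse is bounded, by (A.1). ∎

**Lemma A.2.** *Fix $\rho_1<1$ and put $\nu(\rho)=1\vee\max_j(1+a_j)/|1-\rho a_j|$. There is a random variable $\eta=O_P\{(d+1)/\sqrt n\}$, uniformly under (A1), such that the following hold for every $\rho\in(0,\rho_1]$ with $\nu(\rho)\eta\le1$.*

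*(i) $\sup_{|w|=\rho}|\widehat g(w)-g(w)|\le C\nu(\rho)^2\eta$.*

*(ii) Exactly $\#\{j:\rho a_j>1\}$ eigenvalues of $T$ exceed $\rho+1/\rho$.*

*Proof.* Let $\Xi=n^{-1/2}\mathbf XO(I+\Lambda)^{-1/2}$ and $\Phi=[\Xi,\ y/\|y\|]$. Splitting $\mathbb R^p$ into the span of $O$ and its complement gives
$$
T=T_0+\Xi(A+\gamma)\Xi^\top, \tag{A.3}
$$
where $T_0$ is as in Lemma A.1 and is independent of $\Phi$.

Put $z=(I+\Lambda)^{-1/2}\Lambda^{1/2}\theta$, so that $\|z\|\le1$. The fourth-moment bounds give
$$
\Phi^\top\Phi=\Gamma_0+O_P\{(d+1)/\sqrt n\},\qquad \Gamma_0=\begin{pmatrix}I&z\\ z^\top&1\end{pmatrix},
$$
in Frobenius norm. Let $\Gamma(w)=\Phi^\top\phi_w(T_0)\Phi$. Apply Lemma A.1, with any $\beta\in(1,1/\rho_1)$, to each pair of columns conditionally on $\Phi$. It shows that $\sup_{|w|\le\rho_1}\|\Gamma(w)-\Gamma_0\|$ has the same order. Let $\eta$ be a large constant times this supremum on $\mathcal E_0$, and $\infty$ otherwise.

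Write $s=w/(1+\gamma w)$, which is bounded. Woodbury's identity applied to (A.3) gives
$$
\widehat g(w)=\Gamma_{22}+s\,\Gamma_{21}\{(A+\gamma)^{-1}-s\Gamma_{11}\}^{-1}\Gamma_{12}. \tag{A.4}
$$
The matrix $N(w)=(A+\gamma)^{-1}-sI$ is diagonal, with entries
$$
\frac{1-a_jw}{(a_j+\gamma)(1+\gamma w)} .
$$
Thus $\|N(w)^{-1}\|\le2\nu(\rho)$ on $|w|=\rho$. Since $z_j^2=\theta_j^2a_j/(a_j+\gamma)$, replacing $\Gamma$ by $\Gamma_0$ in (A.4) gives exactly $g(w)$.

When $\nu\eta\le1$, the matrix inverted in (A.4) is within $\eta/4\le1/(4\nu)$ of $N(w)$. The resolvent identity then gives (i).

At $w=\rho$, the matrix $\phi_\rho(T_0)$ is positive definite. Consider the symmetric block matrix with diagonal blocks $\{s\phi_\rho(T_0)\}^{-1}$ and $(A+\gamma)^{-1}$, and off-diagonal block $\Xi$. Its two Schur complements are $\rho+1/\rho-T$ and $(A+\gamma)^{-1}-s\Gamma_{11}$. They therefore have equally many negative eigenvalues. By Weyl's inequality, the second has as many as $N(\rho)$. This proves (ii). ∎

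*Proof of Theorem 1.* Take $\rho_1=(1+\rho_0)/2$. The ratio $(1+a_j)/|1-\rho a_j|$ is bounded when $a_j\notin[1/2,4]$. For $a_j\in[1/2,4]$, the variable $\rho a_j$ has bounded density. A union bound gives $\nu(\rho)=O_P(d+1)$.

Lemma A.2 therefore applies with probability tending to one. It gives $\widehat d_{\rm out}=\#\{j:\rho a_j>1\}$ and
$$
\sup_{|w|=\rho}|\widehat g-g|=O_P\{(d+1)^3/\sqrt n\}=o_P(\delta_n).
$$
This proves (c).

A term $b_j^2w/(1-a_jw)$ with $\rho a_j>1$ has no Fourier coefficients of positive index on $|w|=\rho$. So the Hankel matrix in Step 4 is within $o_P(\delta_n)$ of $\rho\,\mathcal K^\top\mathcal K$, where
$$
\mathcal K=[\,b,\ \rho Ab,\ \dots,\ (\rho A)^{n-1}b\,]
$$
uses only the factors with $\rho a_j<1$. This matrix has rank at most $d-\widehat d_{\rm out}$, which proves (a).

Under the assumption in (b), those factors are exactly the weak ones, and
$$
\rho\,\mathcal K\mathcal K^\top\succeq\tfrac12H(\rho_0)-C\rho_0^{2n}I .
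$$
Weyl's inequality proves (b). ∎

### A.2 Proof of Theorem 2

For a smooth function $V$ on $[-\beta-1/\beta,\ \beta+1/\beta]$, let $\mathbb G_V$ be the law of $\mathbf X$ with density proportional to $1_{\mathcal E}e^{-\mathrm{tr}V(T)}$ relative to the standard Gaussian law. Under $\mathbb Q$, the law of $\mathbf X$ is $\mathbb G_V$ with
$$
V(x)=\tfrac12\sum_j\log(1+a_j^2-a_jx). \tag{A.5}
$$
By (A.1), this function satisfies $|V'|+|V''|\le Cd$.

**Lemma A.3.** *If $\sup(|V'|+|V''|)=O(\log n)$, then for large $n$ and every smooth $\psi$,*
$$
\mathrm{var}_{\mathbb G_V}\{\mathrm{tr}\,\psi(T)\}\le C\sup|\psi'|^2 .
$$

*Proof.* Put $x(s)=(s^2-n-p)/\sqrt{np}$. The ordered singular values of $\mathbf X$ range over a convex set, on which their density is proportional to
$$
\prod_is_i^{p-n}\prod_{i<l}(s_i-s_l)(s_i+s_l)\,\exp\Big[-\sum_i\{s_i^2/2+V(x(s_i))\}\Big].
$$
On this set $|x'|\le C/\sqrt n$ and $|x''|\le2/n$. The two products are log-concave, so the negative log-density has Hessian at least $I/2$.

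The Brascamp–Lieb (1976) inequality now bounds the variance by twice the mean squared gradient. This is at most $2n\sup|\psi'x'|^2$. ∎

*Proof of Theorem 2.* The case $d=0$ follows from Lemma A.1. For $d\ge1$, we construct one measure with two restrictions. One is a mixture of factor regressions and the other is $\mathbb Q$.

*Step 1: a parametrization.* Put
$$
q_j=\frac{\lambda_j}{1+\lambda_j}=\frac{a_j}{a_j+\gamma},\qquad Q_0=\mathrm{diag}(q_j),\qquad \vartheta=(I+\Lambda)^{-1/2}\theta .
$$
For $1\le t=o(\sqrt n)$, let
$$
\mathcal A=\big\{W\in\mathbb R^{p\times d}:\ \|Q_0^{-1/2}W^\top WQ_0^{-1/2}-I\|\le t/\sqrt p\big\}.
$$
For $W\in\mathcal A$, the matrix $\Psi=(I+\Lambda)^{1/2}(I-W^\top W)(I+\Lambda)^{1/2}$ satisfies
$$
\|\Psi-I\|\le\lambda_1t/\sqrt p\le t/\sqrt n .
$$
Associate with $W$ the Gaussian linear model with noise variance $\sigma^2$ and
$$
\widetilde B=W(I+\Lambda)^{1/2}\Psi^{-1/2},\qquad\widetilde\theta=\Psi^{-1/2}\theta .
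$$
It has $d$ factors, and $I+\widetilde B^\top\widetilde B=\Psi^{-1/2}(I+\Lambda)\Psi^{-1/2}$. Since $\gamma(1+\lambda_1)\le2$, it lies in $\mathcal U(Ct/\sqrt n)$.

Also $\widetilde B\widetilde B^\top=W(I-W^\top W)^{-1}W^\top$. Gaussian conditioning therefore shows that in this model
$$
X\sim\mathcal N\big(0,(I-WW^\top)^{-1}\big),\qquad Y\mid X\sim\mathcal N\big(X^\top W\vartheta,\ \sigma^2+\|\vartheta\|^2\big). \tag{A.6}
$$

*Step 2: the two restrictions.* Let
$$
\zeta_j=(1+\lambda_j)(n+p/\lambda_j)=n+p+\sqrt{np}\,(a_j+1/a_j).
$$
Let $\mathbb J$ be the $\sigma$-finite measure
$$
\exp\Big\{-\tfrac12\|\mathbf X\|_F^2+\tfrac12\|\mathbf XW\|_F^2-\tfrac12\sum_j\zeta_j\|W_j\|^2\Big\}\,dW\,d\mathbf X,
$$
where $W_j$ is the $j$th column of $W$. Extend it to $y$ by the conditional law in (A.6). Write $\mathbb J_{\mathcal A}$ and $\mathbb J_{\mathcal E}$ for its normalized restrictions to $\{W\in\mathcal A\}$ and to $\mathcal E$.

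Under $\mathbb J_{\mathcal A}$, the matrix $W$ has a proper prior on $\mathcal A$, proportional to
$$
\det(I-W^\top W)^{-n/2}\exp\Big(-\tfrac12\sum_j\zeta_j\|W_j\|^2\Big).
$$
Given $W$, the data follow (A.6).

Under $\mathbb J_{\mathcal E}$, the columns of $W$ are independent given $\mathbf X$, with
$$
W_j\sim\mathcal N(0,\Sigma_j),\qquad \Sigma_j=(\zeta_j-\mathbf X^\top\mathbf X)^{-1}.
$$
These covariances are positive definite, because
$$
\zeta_j-\mathbf X\mathbf X^\top=\sqrt{np}\,(1+a_j^2-a_jT)/a_j .
$$
Integrating out $W$ shows that $\mathbf X$ has law $\mathbb G_V$, with $V$ as in (A.5). Given $\mathbf X$, the vector $y$ is centered Gaussian with covariance
$$
\sigma^2+\sum_j\vartheta_j^2(I+\mathbf X\Sigma_j\mathbf X^\top)
=\sigma^2+\sum_j\vartheta_j^2\zeta_j(\zeta_j-\mathbf X\mathbf X^\top)^{-1}=r(T).
$$
The last equality uses $\vartheta_j^2\zeta_j=\theta_j^2\sqrt{np}\,(1+\gamma a_j)/a_j$. So the data have law $\mathbb Q$ under $\mathbb J_{\mathcal E}$.

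By construction, $\mathbb J_{\mathcal A}(\cdot\mid\mathcal E)=\mathbb J_{\mathcal E}(\cdot\mid\mathcal A)$. Hence
$$
\mathrm{TV}(\mathbb J_{\mathcal A},\mathbb J_{\mathcal E})\le\mathbb J_{\mathcal A}(\mathcal E^c)+\mathbb J_{\mathcal E}(\mathcal A^c). \tag{A.7}
$$

*Step 3: the first error term.* For large $n$, every model in Step 1 has only weak factors. Lemma A.2(ii), with $\rho=\rho_1=1/\beta$, excludes eigenvalues above $\beta+1/\beta$ with probability tending to one. By (A.3), $T\succeq T_0$, so Lemma A.1 controls the lower edge. Both statements are uniform over $W\in\mathcal A$. Thus $\mathbb J_{\mathcal A}(\mathcal E^c)\to0$.

*Step 4: the second error term.* Let $R_j=n^{-1}\mathrm{tr}\,\phi_{a_j}(T)$. Under $\mathbb G_0$, rotation invariance and Lemma A.1 with $d=0$ give $\mathbb ER_j=1+O(n^{-1/2})$.

Along the family $\mathbb G_{sV}$, $0\le s\le1$, the derivative of $\mathbb ER_j$ is $-\mathrm{cov}\{R_j,\mathrm{tr}V(T)\}$. By Lemma A.3 this is $O(d/n)$, and $\mathrm{var}(R_j)=O(n^{-2})$. Therefore
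$$
\mathbb E_{\mathbb Q}(R_j-1)^2\le C/n .
$$

The eigenvalues of $\Sigma_j/q_j$ are
$$
\frac1{p(1+\gamma a_j)}\quad(p-n\text{ times}),\qquad
\frac{(a_j+\gamma)\,\phi_{a_j}(x_i)}{\sqrt{np}\,(1+\gamma a_j)}\quad(i\le n).
$$
Consequently, on $\mathcal E$,
$$
\frac{\mathrm{tr}\,\Sigma_j}{q_j}=1+\frac{\gamma(a_j+\gamma)}{1+\gamma a_j}(R_j-1),\qquad
\frac{\|\Sigma_j\|_F^2}{q_j^2}\le\frac Cp,\qquad
\frac{\|\Sigma_j\|}{q_j}\le\frac C{\sqrt{np}}. \tag{A.8}
$$

Consider an entry of $Q_0^{-1/2}W^\top WQ_0^{-1/2}-I$. Its conditional variance given $\mathbf X$ is at most $C/p$. Its conditional mean is zero off the diagonal. On the diagonal, that mean has second moment at most $C\gamma^2/n=C/p$. Markov's inequality gives
$$
\mathbb J_{\mathcal E}(\mathcal A^c)\le Cd^2/t^2. \tag{A.9}
$$
Taking $t=c\sqrt n\,\epsilon_n$ in (A.7) completes the proof. ∎

### A.3 Proof of Proposition 1

For fixed $d$, the local averaging can be undone. By (A.9), we can fix a constant $t$ with $\mathbb J_{\mathcal E}(\mathcal A)\ge1/2$. For $W\in\mathcal A$, take the polar decomposition $WQ_0^{-1/2}=O_WD$. Then $\|D-I\|\le t/\sqrt p$.

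**Lemma A.4.** *Assume (A2), with $d$ fixed. Let $S_n(O)$ be events in the data, depending measurably on $O$. If $\mathbb J_{\mathcal E}\{\mathcal A\cap S_n(O_W)\}\to0$, then $\inf_O\mathbb P_O\{S_n(O)\}\to0$.*

*Proof.* We have
$$
\mathbb J_{\mathcal A}\{S_n(O_W)\}\le\mathbb J_{\mathcal A}(\mathcal E^c)+2\,\mathbb J_{\mathcal E}\{\mathcal A\cap S_n(O_W)\}\to0 .
$$
So there is a sequence $W\in\mathcal A$ for which $S_n(O_W)$ has vanishing probability under (A.6).

The matrix $W_0=O_WQ_0^{1/2}$ gives exactly $\mathbb P_{O_W}$ in (A.6), and $\|W-W_0\|\le t/\sqrt p$. Under $W_0$, the covariance of $X$ has norm at most $2/\gamma$.

After whitening by this covariance, the two precision matrices of $X$ differ by a matrix of rank at most $d$ and norm at most $4t/\sqrt n$. The divergence between the two laws of $X$ is therefore at most $Cdt^2/n$. The conditional laws of $Y$ contribute at most $t^2/(\gamma p)\le t^2/n$.

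So the divergence of $\mathbb P_{O_W}$ from the law of the $n$ observations under $W$ is bounded. Inequality (A.2) finishes the proof. ∎

*Proof of Proposition 1.* The matrix $\widehat V$ depends only on $\mathbf X$. By (A.8),
$$
\mathbb E\|\widehat V^\top WQ_0^{-1/2}\|_F^2\le C/\sqrt{np}
$$
under $\mathbb J_{\mathcal E}$. On $\mathcal A$ we have $\|D^{-1}\|\le2$. For any $M_n\to\infty$, Lemma A.4 therefore applies to
$$
S_n(O)=\big\{\|\widehat V^\top O\|_F^2>M_n/\sqrt{np}\big\}.
$$
By equivariance, $\mathbb P_O\{S_n(O)\}$ does not depend on $O$. Thus $\|\widehat V^\top O\|_F^2=O_P\{(np)^{-1/2}\}$.

The new observation is Gaussian with $\mathrm{cov}(X)\succeq I$. So the gain in risk is at most
$$
\|\widehat V^\top B\theta\|^2\le\lambda_1\|\widehat V^\top O\|_F^2=O_P(1/n).\qquad∎
$$

### A.4 Removing factors

A superscript $\circ$ marks the quantities of a reduced model. The next lemma is balanced truncation. We include a proof because the reduced model must remain a factor regression.

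**Lemma A.5.** *Under (A2) with $d\ge1$, there is a model satisfying (A2) with $d-1$ factors, whose strengths interlace the $a_j$, and for which $\sup_{|w|=1}|g-g^\circ|\le2h_d$.*

*Proof.* Let $e$ be a unit eigenvector of $H$ for $h_d$, and let the columns of $E$ be an orthonormal basis of $e^\perp$. Put
$$
A^\circ=E^\top AE,\qquad b^\circ=E^\top b,\qquad\theta^\circ=(A^\circ)^{-1/2}b^\circ .
$$
The eigenvalues of $A^\circ$ interlace those of $A$.

We have $\|\theta\|^2=\sup_v(2v^\top b-v^\top Av)$, and $\|\theta^\circ\|^2$ is the same supremum over $v\perp e$. Hence the choice $(\sigma^\circ)^2=1-\|\theta^\circ\|^2$ gives $\sigma^\circ\ge\sigma$.

For $|w|=1$, put $L=I-wA$ and $\ell=e^\top L^{-1}e$. Then $\mathrm{Re}\,\ell>0$, and block inversion gives
$$
g(w)-g^\circ(w)=w\,(e^\top L^{-1}b)^2/\ell .
$$
From the definition of $H$,
$$
bb^\top=H-AHA=LH+H\bar L-LH\bar L .
$$
Multiply by $e^\top L^{-1}$ on the left and by $\bar L^{-1}e$ on the right. This yields
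$$
|e^\top L^{-1}b|^2=h_d(2\,\mathrm{Re}\,\ell-1)\le2h_d|\ell|.\qquad∎
$$

**Lemma A.6.** *Remove $l$ factors by repeated use of Lemma A.5, and put $\Delta=\sup_{|w|=1}|g-g^\circ|$. For every fixed $\epsilon>0$, if $\beta$ is close enough to one, then*
$$
\mathrm{KL}(\mathbb Q\|\mathbb Q^\circ)\le C\{l^2+n(1+\epsilon)^{2d}\Delta^2\}.
$$

*Proof.* We bound the divergences for $\mathbf X$ and for $y$ given $\mathbf X$ separately.

*The predictors.* By (A.5), $-2V'(x)=\sum_j(a_j+1/a_j-x)^{-1}$. Each summand is positive, bounded, and increasing in $a_j$. Interlacing therefore gives $|(V-V^\circ)'|\le Cl$.

Apply Taylor's formula to the log-normalizing constant of the family $\mathbb G_{V+s(V^\circ-V)}$. Its second derivative is a variance covered by Lemma A.3. Hence $\mathrm{KL}(\mathbb G_V\|\mathbb G_{V^\circ})\le Cl^2$.

*The response.* Since $u-1-\log u\le(u-1)^2/u$ and $r,r^\circ\ge\sigma_0^2$, the conditional divergence is at most
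$$
\frac{n}{2\sigma_0^4}\sup_{|x|\le\beta+1/\beta}|r(x)-r^\circ(x)|^2 .
$$

Multiply $g-g^\circ$ by $\prod_a(1-aw)/(w-a)$, where $a$ runs over the strengths of both models. The product is analytic on $|w|\ge1$, including at infinity, and has modulus at most $\Delta$ on $|w|=1$. By the maximum principle, on $|w|=\beta^2$,
$$
|g-g^\circ|\le\Delta\Big(\frac{\beta^2-\bar a}{1-\bar a\beta^2}\Big)^{2d}\le\Delta(1+\epsilon)^d
$$
for $\beta$ close enough to one. Cauchy's estimate gives $|\mu_k-\mu_k^\circ|\le\Delta(1+\epsilon)^d\beta^{-2k}$.

Both models have $\mathrm{var}(Y)=1$, so
$$
r-r^\circ=\sum_{k\ge1}(\mu_k-\mu_k^\circ)P_k .
$$
By (A.1), the modulus of this sum is at most $C\Delta(1+\epsilon)^d$. ∎

### A.5 Proof of Theorem 3

(a) Reduce $x^l$ modulo $\prod_j(x-a_j)$. In Newton form, the coefficients of the remainder are divided differences, bounded by $\binom li\bar a^{\,l-i}$ for $i<d$. These bounds are summable in $l$. Therefore
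$$
H\preceq C\sum_{i<d}A^ibb^\top A^i\preceq C\,H(\rho_0).
$$
So $h_k(\rho_0)\ge ch_k$, and Theorem 1 applies.

(b) Remove $d-k+1$ factors by Lemma A.5. Each removal changes $g$ on the unit circle by at most twice the current value of $h_k$. By the Hankel norm bound, it at most triples that value. Hence $\Delta\le3^dh_k$, and Lemma A.6 gives $\mathrm{KL}(\mathbb Q\|\mathbb Q^\circ)=O(1)$.

Apply Theorem 2 to the reduced model, with $\epsilon_n=n^{-1/3}$. It shows that $\mathbb Q^\circ$ is within $o(1)$ of a mixture of models with $k-1$ weak factors. Validity gives $\mathbb Q^\circ(\widetilde d\ge k)\to0$.

By (A.2), $\mathbb Q(\widetilde d\ge k)\to0$. Lemma A.4 then proves (b). Independent randomization changes none of these divergences.

For the last assertion, suppose first that the $a_j$ are distinct and the $\theta_j$ are nonzero. Put $z_j=\rho a_j$ and
$$
\mathcal B_j(z)=\prod_{i\ne j}\frac{z-z_i}{1-z_iz}.
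$$
Cauchy's determinant formula gives
$$
\mathrm{tr}\,H(\rho)^{-1}=\sum_j\frac{1-z_j^2}{b_j^2\,\mathcal B_j(z_j)^2}. \tag{A.10}
$$
This trace lies between $1/h_d(\rho)$ and $d/h_d(\rho)$. Taking $\rho=1$ gives the stated order of $h_d$. In the remaining cases $H$ is singular, and both sides vanish. ∎

### A.6 Proof of Theorem 4

For $F=[u,v]\subset[0,1)$, let $Z_k(F)$ be the least supremum norm on $F$ of a Blaschke product of degree $k$. We use the classical formula
$$
\lim_kZ_k(F)^{1/k}=\inf_kZ_k(F)^{1/k}=\exp\Big\{-\frac1{4\kappa(s)}\Big\},\qquad s=\frac{v-u}{1-uv}. \tag{A.11}
$$
The first equality follows from submultiplicativity. The limit is the hyperbolic capacity of $F$ (Tsuji, 1959). Its value comes from the modulus $\frac\pi2K(\sqrt{1-s^2})/K(s)$ of the unit disc slit along $[0,s]$ (Lehto and Virtanen, 1973, Chapter II).

(a) Choose $u>0$ small and $\rho_0$ close to one, so that $F=[u,\rho_0\bar a]$ has $\kappa(s)>\limsup d_n/\log n$. Let $z_1,\dots,z_d\in F$ maximize
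$$
\prod_{i<j}\frac{|z_i-z_j|}{1-z_iz_j}.
$$
Maximality in the $j$th point gives $|\mathcal B_j(z_j)|=\sup_F|\mathcal B_j|\ge Z_{d-1}(F)$.

Take $a_j=z_j/\rho_0$, $\theta_j^2=(1-\sigma_0^2)/d$ and $\sigma=\sigma_0$. By (A.10) and (A.11),
$$
h_d(\rho_0)\ge cd^{-2}\exp\{-d/(2\kappa(s))\}\ge n^{-1/2+c'}
$$
for some $c'>0$ and all large $n$.

Now $h_d(\rho_0)^{1/2}$ is a singular value of $[b,\rho_0Ab,(\rho_0A)^2b,\dots]$. Near our parameters this matrix is a Lipschitz function of $(A,\theta)$, because $a_j\ge u$. This remains true after rescaling $Y$ to unit variance.

Over $\mathcal U(n^{-1/3})$, the singular value therefore moves by $O(n^{-1/3})=o(n^{-1/4})$. So $h_d(\rho_0)\ge4\delta_n$ throughout the neighborhood, and Theorem 1 proves (a).

(b) Identify square-summable sequences with functions $\psi$ in the Hardy space of the unit disc. Then $H=\mathcal K\mathcal K^*$, where $\mathcal K\psi=(b_j\psi(a_j))_j$.

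Let $\mathcal B$ be a Blaschke product of degree $d-1$. Multiplication by $\mathcal B$ is an isometry onto a subspace of codimension $d-1$. Also $|\psi(a)|^2\le\|\psi\|^2/(1-a^2)$ and $\|b\|\le1$. The min–max principle and (A.11) give
$$
h_d\le\frac{Z_{d-1}([0,\bar a])^2}{1-\bar a^2}=\exp\Big[-\{1+o(1)\}\frac d{2\kappa(\bar a)}\Big].
$$
Since $\liminf d/\log n>\kappa(\bar a)$, we have $n(1+\epsilon)^{2d}h_d^2\to0$ for a small enough fixed $\epsilon$.

Remove one factor. Lemmas A.5 and A.6 give $\mathrm{KL}(\mathbb Q\|\mathbb Q^\circ)=O(1)$. As in Section A.5, validity and (A.2) give $\mathbb Q(\widetilde d\ge d)\to0$.

By Theorem 2, this probability also tends to zero under a prior on $\mathcal U(n^{-1/3})$. Its infimum over that neighborhood therefore tends to zero. ∎
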